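\documentclass[11pt]{article}
\usepackage{times}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Rigidity of Iterative Preference Optimization:\\ Only the Squared Loss Reaches the Nash Policy under Weak Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
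\maketitle

\begin{abstract}
Iterative preference optimization samples response pairs from the current policy, labels them, and minimizes a pairwise loss. With the squared loss this is iterative Nash policy optimization (INPO), which approaches the Nash policy under arbitrary preferences. With the logistic loss it is iterative DPO. All smooth convex losses are locally quadratic, so one might expect the choice to stop mattering when the steps are small. We prove that it does not. Among analytic convex losses satisfying mild conditions, the squared loss is the only one whose iterates approach the Nash policy on every instance under small steps and weak regularization. For any other loss, five responses suffice to keep every iterate exploitable by a constant margin, whatever schedule in this regime is used. For DPO the failure is as large as possible: for every $\epsilon>0$ there is an instance on which, after a transient, every iterate loses to the initial model with probability at least $1-\epsilon$. Mixing these iterates cannot help. The proof identifies a drift that accumulates as the policy moves around a preference cycle, and shows that this drift vanishes on all cycles only for the squared loss.
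\end{abstract}

\section{Introduction}

Reinforcement learning from human feedback (RLHF) aligns a large language model (LLM) by fitting a Bradley--Terry (BT) reward to pairwise comparisons and then optimizing that reward \citep{christiano2017,ouyang2022}. Direct preference optimization (DPO) merges the two stages into one logistic loss \citep{rafailov2023}. Both methods are commonly iterated, with fresh comparisons drawn from the latest model \citep{xiong2024,dong2024,rosset2024}. Since the preferences of a population can contain cycles, \citet{munos2024} propose a target that needs no reward: the Nash policy of the preference game, which no other policy beats more than half of the time.

\citet{zhang2024} show that a small change to the iterative recipe reaches this target. Their algorithm, iterative Nash policy optimization (INPO), minimizes a squared loss on labeled on-policy pairs. The minimizer is exactly a step of online mirror descent (OMD), which gives convergence of both the averaged policy and the last iterate. This leaves open how much of the guarantee is due to the loss. Many other convex losses are in use \citep{tang2024}, and there are good reasons to think that they would do as well. Each ranks any two responses correctly. Each is nearly quadratic for small reward differences, which is the situation near an equilibrium. The known oscillations of iterative DPO come from aggressive updates and also occur for the squared loss \citep{chen2026}. If small steps removed the difference, then refitting a BT reward on on-policy data would already solve the general preference problem.

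We therefore ask \textbf{\textit{which pairwise losses lead the iteration to the Nash policy}}. We work in the setting of the INPO analysis, with population losses, an unrestricted policy class and small steps. We take the regularization to be weak, so that the target is close to unexploitable.

\paragraph{Contributions.} We answer the question for all admissible losses (Definition~\ref{def:loss}). This class contains the squared, logistic, label-smoothed logistic, exponential and probit losses.
\begin{itemize}
\item \emph{The squared loss is the only one that works} (Theorem~\ref{thm:rigid}). For any other loss there is a five-response instance on which every iterate has a constant duality gap. One instance defeats all schedules with sufficiently small steps and regularization, including adaptive schedules. Its preferences can come from annotators who each hold a transitive ranking.
\item \emph{Iterative DPO can become permanently worse than its starting point} (Theorem~\ref{thm:ref} and Corollary~\ref{cor:dpo}). After a transient, the reference policy beats every iterate with probability $1-\epsilon$. The same holds for the exponential and probit losses. Every loss with a nonlinear link suffers a positive margin, for which we give a formula.
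\end{itemize}
The main obstacle is that the leading-order dynamics near the boundary of the simplex are those of a zero-sum game, whatever the loss, and so they neither attract nor repel. We compute the next term in closed form, prove that a positive value traps the iterates forever, and determine when the term vanishes identically.

\section{Preliminaries}

\paragraph{Notations.} We fix one prompt and a finite response set $\Y$. A policy is an element of the simplex $\Delta(\Y)$, and the reference policy $\piref$ has full support. We write $\ip{\cdot,\cdot}$ for the Euclidean inner product and $\|\cdot\|$ for the maximum norm. Indices in $\Z_n=\{1,\dots,n\}$ are taken modulo $n$.

\paragraph{General Preference Oracle.} The oracle prefers $y$ to $y'$ with probability $\Pb(y\succ y')\in(0,1)$, where $\Pb(y\succ y')+\Pb(y'\succ y)=1$. We extend $\Pb$ bilinearly to policies and call $(\Y,\Pb,\piref)$ an \emph{instance}. The matrix $A(y,y')=2\Pb(y\succ y')-1$ is skew-symmetric. The duality gap of the unregularized game is
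\[
\Gap(\pi)=\max_{y}\,(A\pi)(y)=2\max_{y}\Pb(y\succ\pi)-1 .
\]
It is nonnegative, is $1$-Lipschitz in the $\ell_1$ norm, and vanishes exactly at the Nash policies.

\subsection{Iterative Preference Optimization}

A \emph{schedule} is a sequence $(\tau_t,\eta_t)_{t\ge1}$, where $\tau_t$ is the KL coefficient and $\delta_t=1/\eta_t$ is the step size. Following \citet{zhang2024}, put
\[
h_t(\pi,y,y')=\log\frac{\pi(y)}{\pi(y')}-\frac{\tau_t}{\eta_t}\log\frac{\piref(y)}{\piref(y')}-\frac{\eta_t-\tau_t}{\eta_t}\log\frac{\pi_t(y)}{\pi_t(y')}.
\]
Given a loss $\ell:\R\to\R$, we start from $\pi_1=\piref$ and set
\begin{equation}\label{eq:iter}
\pi_{t+1}=\operatorname*{argmin}_{\pi}\ \E\big[\ell\big(\eta_t\,h_t(\pi,y_w,y_l)\big)\big].
\end{equation}
The minimum is over policies of full support. The pair $(y_w,y_l)$ consists of two independent draws from $\pi_t$, ordered by the oracle with the winner first.

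The choice $\ell(s)=(s-\frac12)^2$ gives INPO. The choice $\ell(s)=\log(1+e^{-s})$ gives DPO with reference model proportional to $\piref^{\tau_t/\eta_t}\pi_t^{1-\tau_t/\eta_t}$, and we call it \emph{iterative DPO}. For $\tau_t=0$ its reference model is the previous iterate, as in \citet{rosset2024}.

For $c\in(0,\frac12]$, a schedule is \emph{$c$-small} if $0\le\tau_t\le c$ and $0<\delta_t\le c$ for all $t$. No relation between $\tau_t$ and $\delta_t$ is imposed. In particular, one may fix $\tau>0$ and take steps that are arbitrarily small compared with $\tau$.

\subsection{Losses and Their Links}

\begin{definition}[Admissible Loss]\label{def:loss}
A loss $\ell$ is \emph{admissible} if it is real-analytic and bounded below, $\ell''>0$, $\ell'(0)<0$, and $|\ell'(s)|\le Ce^{C|s|}$ for some constant $C$.
\end{definition}

Let $s_*=\sup\{s:\ell'(s)<0\}\in(0,\infty]$ and $I=(-s_*,s_*)$. Define
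\[
w(s)=-\frac{\ell'(s)+\ell'(-s)}2\quad(s\in\R),\qquad m(s)=\frac{\ell'(s)-\ell'(-s)}{2w(s)}\quad(s\in I).
\]
On $I$ we have $w>0$, and the ratio $\ell'(s)/\ell'(-s)$ has negative derivative and tends to $0$ at $s_*$. Hence $m$ is an odd analytic bijection from $I$ to $(-1,1)$ with $m'>0$. We call $m$ the \emph{link}. The entrywise inverse $\Lambda=m^{-1}(A)$ is the \emph{score matrix}, and every skew-symmetric matrix with entries in $I$ is the score matrix of an oracle. For INPO, $m(s)=2s$. For DPO, $m(s)=\tanh(s/2)$ and $\Lambda$ is the matrix of log-odds.

For a pair with score $a\in I$, the derivative of the expected loss at reward difference $s$ is
\[
g_a(s)=\frac{1+m(a)}2\,\ell'(s)-\frac{1-m(a)}2\,\ell'(-s).
\]
It satisfies $g_a'>0$, $g_a(a)=0$ and $g_{-a}(-s)=-g_a(s)$. For $s\in I$ it equals $w(s)\,(m(s)-m(a))$.

\section{Main Results}\label{sec:main}

Throughout this section $\ell$ is admissible. We first write the update in closed form, then study it along a preference cycle, and finally state the two theorems.

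\subsection{The Update for a General Loss}

\begin{lemma}[Fitted Reward]\label{lem:reward}
For every $\pi\in\Delta(\Y)$, including boundary points, there is a unique $r=r_\pi\in\R^\Y$ with $\ip{\pi,r}=0$ and
\begin{equation}\label{eq:foc}
\sum_{y'}\pi(y')\,g_{\Lambda(y,y')}\big(r(y)-r(y')\big)=0\qquad\text{for all }y\in\Y .
\end{equation}
It is smooth in $(\pi,\Lambda)$, and in particular Lipschitz in $\pi$. The update \eqref{eq:iter} is
\begin{equation}\label{eq:update}
\pi_{t+1}\ \propto\ \pi_t^{\,1-\tau_t\delta_t}\;\piref^{\,\tau_t\delta_t}\;\exp(\delta_t\,r_{\pi_t}).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:reward}. For INPO, $r_\pi=A\pi/2$ and \eqref{eq:update} is OMD. For DPO, $r_\pi$ is the maximum-likelihood BT reward on on-policy data. Our results on DPO therefore apply equally to RLHF with an explicit reward model and the policy step \eqref{eq:update}.

Two special cases follow directly from \eqref{eq:foc}. If $\pi$ is the point mass at $i$, then $r_\pi$ is the column $\Lambda_i=\Lambda(\cdot,i)$. If $\Lambda(y,y')=f(y)-f(y')$ on a set containing the support of $\pi$, then $r_\pi-f$ is constant on that set.

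\subsection{Drift along a Preference Cycle}\label{sec:drift}

Consider responses $\Z_n$, with $n\ge5$ odd, each of which beats its predecessor: $\lambda_i:=\Lambda(i+1,i)>0$. While an unregularized policy is concentrated on $i$, its log-probabilities move in the direction $\Lambda_i$ until $i+1$ catches up. To leading order, this phase is the linear map
\[
M_i:V_{i-1}\to V_i,\qquad M_ix=x-\frac{x(i+1)}{\lambda_i}\,\Lambda_i,\qquad V_i=\{x\in\R^n:\ x(i)=x(i+1)=0\}.
\]
Suppose that $\Lambda q=0$ for a probability vector $q$. Put $v_i(y)=\sum_{j=y+1}^{i}q_j\Lambda(y,j)$, where the sum runs forward around the cycle and is empty for $y=i$. Then
\begin{equation}\label{eq:corners}
v_i\in V_i,\qquad v_i=v_{i-1}+q_i\Lambda_i=M_iv_{i-1},\qquad \ip{q,M_ix}=\ip{q,x}.
\end{equation}
Thus $v_1,\dots,v_n$ are the corners of a closed orbit of the leading-order dynamics.

\begin{definition}[Neutral Cycle]\label{def:cycle}
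A skew-symmetric matrix $\Lambda$ on $\Z_n$ with all $\lambda_i>0$ is a \emph{neutral cycle} if its kernel is spanned by a positive probability vector $q$ and
\begin{enumerate}
\item[(i)] $v_i(y)<0$ whenever $y\notin\{i,i+1\}$;
\item[(ii)] the eigenvalues of $M=M_n\cdots M_1$ on $V_0$ are distinct and have modulus one.
\end{enumerate}
\end{definition}

At leading order, a neutral cycle preserves $\ip{q,\log\pi}$, which measures how far the policy is from the boundary. The next term comes from the short periods in which two responses share the mass. Let $\pi$ be supported on $\{i,i+1\}$ with $\log(\pi(i+1)/\pi(i))=\theta$. Fix a response $y$ and write $\lambda=\lambda_i$, $a=\Lambda(y,i)$ and $b=\Lambda(y,i+1)$. By \eqref{eq:foc}, we have $r_\pi(i+1)-r_\pi(i)=\lambda$, and $s(\theta)=r_\pi(y)-r_\pi(i)$ solves
\begin{equation}\label{eq:edge}
g_a(s)+e^{\theta}g_b(s-\lambda)=0 .
\end{equation}
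The leading-order dynamics replace $s(\theta)$ by a jump from $a$ to $b+\lambda$ at $\theta=0$. Since $\theta$ moves at speed $\lambda$, the displacement that they miss is
\begin{equation}\label{eq:K}
K(\lambda;a,b)=\frac1\lambda\left[\int_{-\infty}^0\big(s(\theta)-a\big)\,d\theta+\int_0^\infty\big(s(\theta)-b-\lambda\big)\,d\theta\right].
\end{equation}
The integrands decay exponentially by Lemma~\ref{lem:reward}. We define the \emph{drift} of the cycle as
\begin{equation}\label{eq:G}
G(\Lambda)=-\sum_{i\in\Z_n}\sum_{y\in\Z_n}q_y\,K\big(\lambda_i;\Lambda(y,i),\Lambda(y,i+1)\big).
\end{equation}
A positive drift pushes the policy toward the boundary by a fixed amount per lap, however small the steps are. The next proposition shows that weak regularization can never undo this.

\begin{proposition}[Positive Drift Traps the Iterates]\label{prop:trap}
Let $\Y$ be the disjoint union of $\Z_n$ and a possibly empty set $E$. Suppose that $\Lambda$ restricts to a neutral cycle on $\Z_n$ with $G>0$, and that $\sum_iq_i\Lambda(z,i)<0$ for all $z\in E$. For every $\epsilon>0$ there is a nonempty open set $\mathcal U$ of full-support policies with the following properties.
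\begin{enumerate}
\item[(a)] $\mathcal U$ is preserved by lowering the weights of responses in $E$ and renormalizing.
\item[(b)] For every $\piref$ there is $c>0$ such that, under every $c$-small schedule, if $\pi_{t_0}\in\mathcal U$ then each $\pi_t$ with $t\ge t_0$ has mass at least $1-\epsilon$ on some pair $\{i,i+1\}\subset\Z_n$.
\end{enumerate}
\end{proposition}

See Appendix~\ref{app:trap} for the proof. It remains to determine which losses admit a positive drift.

\begin{proposition}[Every Non-Quadratic Loss Drifts]\label{prop:drift}
If $\ell$ is not a quadratic polynomial, there is a neutral cycle $\Lambda$ with $n=5$ such that $G(\xi\Lambda)>0$ for all sufficiently small $\xi>0$. If the link is nonlinear, such a cycle exists for every odd $n\ge5$, with $q$ proportional to a vector that has $n-2$ entries equal to $1$ and two entries independent of $n$.
\end{proposition}

The proof is in Appendix~\ref{app:drift}. It also gives an explicit example for DPO. Take five responses with log-odds $(\lambda_1,\dots,\lambda_5)=(6,2,1,1,3)$ and let all other pairs be ties. Then $q=(2,3,6,6,6)/23$ and
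\begin{equation}\label{eq:example}
G=\frac1{23}\log\frac{\cosh(3)\cosh(1/2)}{\cosh(3/2)\cosh(1)}>0 .
\end{equation}

\subsection{Rigidity of the Squared Loss}

Call $\ell$ \emph{Nash-consistent} if for every instance and every $\epsilon\in(0,\frac12]$, some $\epsilon$-small schedule produces some iterate with $\Gap(\pi_t)\le\epsilon$. Both the schedule and the stopping time may be chosen with full knowledge of the instance.

\begin{theorem}[Rigidity]\label{thm:rigid}
An admissible loss is Nash-consistent if and only if it is quadratic. More precisely:
\begin{enumerate}
\item[(a)] Every quadratic admissible loss gives INPO after rescaling the schedule. For INPO with a constant schedule $0<\tau\le\eta$, on every instance,
\[
\limsup_{t\to\infty}\Gap(\pi_t)\le2\tau\|\log\piref\|+(\tau\eta)^{-1/2},\qquad
\limsup_{t\to\infty}\Pb(\piref\succ\pi_t)\le\tfrac12+\tfrac12(\tau\eta)^{-1/2}.
\]
\item[(b)] For every other admissible loss there are an instance with five responses and a constant $c>0$ such that $\Gap(\pi_t)\ge c$ for all $t$ and all $c$-small schedules. The oracle can be taken to compare responses according to a randomly drawn ranking.
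\end{enumerate}
\end{theorem}

Part (a) is a version of the guarantee of \citet{zhang2024}, and the new statement is part (b). Both are proved in Appendix~\ref{app:rigid}.

When the iterates of a game dynamic cycle, the usual remedy is to mix them. Our second theorem rules this out for every nonlinear link. Define
\[
\gamma(\ell)=\sup\Big\{\frac1k\sum_{j=1}^km(s_j)\ :\ k\ge1,\ s_1,\dots,s_k\in I,\ \sum_{j=1}^ks_j<0\Big\}.
\]
This is the largest average winning margin that is compatible with a negative average score.

\begin{theorem}[Losing to the Reference Policy]\label{thm:ref}
If the link is nonlinear, then $\gamma(\ell)>0$. For every $\gamma\in(0,\gamma(\ell))$ there are an instance and constants $c,T_*>0$ such that, under every $c$-small schedule,
\[
\Pb(\piref\succ\pi_t)\ge\frac{1+\gamma}2\qquad\text{whenever }\sum_{j<t}\delta_j\ge T_* .
\]
By linearity, the same bound holds for every mixture of these iterates.
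\end{theorem}

The proof is in Appendix~\ref{app:ref}. If $\ell$ is decreasing on $\R$, then $I=\R$ and the bounded link is nonlinear. Taking $s_1=\dots=s_{k-1}=s$ and $s_k=-ks$, with $s$ and $k$ large, shows that $\gamma(\ell)=1$.

\begin{corollary}[Iterative DPO]\label{cor:dpo}
For the logistic, exponential and probit losses, the conclusion of Theorem~\ref{thm:ref} holds with $\Pb(\piref\succ\pi_t)\ge1-\epsilon$, for any prescribed $\epsilon>0$.
\end{corollary}

\subsection{Discussion}

The closest earlier result is due to \citet{chen2026}, who study the same two-anchor iteration for the squared and logistic losses. On rock--paper--scissors with winning probability $\frac12+a$, they show that the fixed point for the squared loss is linearly unstable when $(1-\tau/\eta)^2+a^2/(3\eta^2)>1$, and they prove a counterpart for DPO. For any fixed $\tau>0$, that condition fails once the steps are small enough. The drift \eqref{eq:G} does not depend on the step size, and it separates the two losses. \citet{calandriello2024} show that the regularized Nash policy is in general not a stationary point of online DPO. Their result concerns the exact location of stationary points at positive regularization. Our lower bounds concern the whole trajectory and stay constant as $\tau\to0$.

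The theorems are worst-case statements about exact minimization on fresh on-policy data. The threshold $c$ depends on the instance, and we have not estimated it. The instances in Corollary~\ref{cor:dpo} use many responses and very lopsided comparisons. We do not rule out success with a schedule that begins with strong regularization, with reuse of old data, or with a single gradient step per batch. Non-analytic losses such as the hinge loss are not covered.

\section{Related Work}

\paragraph{Pairwise Losses for Alignment.} The squared pairwise loss originates in IPO \citep{azar2024}. \citet{tang2024} place it in a family of convex losses, which they compare in the offline setting through a second-order expansion. With a fixed sampling distribution, BT reward learning aggregates preferences by a Borda rule \citep{siththaranjan2024}, and the resulting contrast with Nash learning is developed by \citet{maura2025} and \citet{golz2025}. Those results do not describe what happens when the sampling distribution follows the policy.

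\paragraph{RLHF under General Preferences.} Algorithms for the Nash policy include Nash-MD \citep{munos2024}, DNO \citep{rosset2024}, SPPO \citep{wu2024} and INPO \citep{zhang2024}. Other work gives linear rates \citep{sokota2023,zhou2025}, treats parameterized policies \citep{tiapkin2025}, and adds exploration \citep{nan2026}. These papers give sufficient conditions for convergence, whereas Theorem~\ref{thm:rigid} gives a necessary condition on the loss.

\paragraph{Learning Dynamics in Games.} Approximating motion near a boundary cycle by piecewise linear maps is a standard technique \citep{gaunersdorfer1995,alishah2020}. \citet{hofbauer1996} exploit a nonlinear relation between payoffs and growth rates along such a cycle to make dominated strategies survive; see also \citet{viossat2015}. The suppressed responses in the proof of Theorem~\ref{thm:ref} adapt their idea. In that literature one is free to choose a non-zero-sum game whose cycle attracts at leading order. Here the score matrix is necessarily skew-symmetric, so the attraction has to come from the next term and has to survive regularization. Discretization also pushes unregularized multiplicative weights to the boundary \citep{bailey2018}, but Theorem~\ref{thm:rigid}(a) shows that regularization and small steps remove that effect.

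\section{Conclusion and Future Work}

Under small steps and weak regularization, the squared loss of INPO is the only admissible loss that approaches the Nash policy for all preferences. With the logistic loss, the same iteration can settle among policies that lose almost every comparison to the initial model. It would be useful to know whether reusing old comparisons removes this trap, and how large the drift is for preference models trained on real data. Training on the winner and loser of a tournament, as in the experiments of \citet{zhang2024}, changes the fitted reward in another way and may create a drift of its own.

\begin{thebibliography}{99}\small
\bibitem[Alishah et~al.(2020)]{alishah2020} H.~N. Alishah, P.~Duarte, and T.~Peixe. Asymptotic Poincar\'e maps along the edges of polytopes. \emph{Nonlinearity}, 33, 2020.
\bibitem[Azar et~al.(2024)]{azar2024} M.~G. Azar et~al. A general theoretical paradigm to understand learning from human preferences. \emph{AISTATS}, 2024.
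\bibitem[Bailey and Piliouras(2018)]{bailey2018} J.~P. Bailey and G.~Piliouras. Multiplicative weights update in zero-sum games. \emph{EC}, 2018.
\bibitem[Calandriello et~al.(2024)]{calandriello2024} D.~Calandriello et~al. Human alignment of large language models through online preference optimisation. arXiv:2403.08635, 2024.
\bibitem[Chen et~al.(2026)]{chen2026} Y.~Chen, Y.~He, M.~I. Jordan, and F.~Yao. How sampling shapes LLM alignment: From one-shot optima to iterative dynamics. arXiv:2602.12180, 2026.
\bibitem[Christiano et~al.(2017)]{christiano2017} P.~Christiano et~al. Deep reinforcement learning from human preferences. \emph{NeurIPS}, 2017.
\bibitem[Dong et~al.(2024)]{dong2024} H.~Dong et~al. RLHF workflow: From reward modeling to online RLHF. \emph{TMLR}, 2024.
\bibitem[Gaunersdorfer and Hofbauer(1995)]{gaunersdorfer1995} A.~Gaunersdorfer and J.~Hofbauer. Fictitious play, Shapley polygons, and the replicator equation. \emph{Games and Economic Behavior}, 11, 1995.
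\bibitem[G\"olz et~al.(2025)]{golz2025} P.~G\"olz, N.~Haghtalab, and K.~Yang. Distortion of AI alignment: Does preference optimization optimize for preferences? arXiv preprint, 2025.
\bibitem[Hofbauer and Weibull(1996)]{hofbauer1996} J.~Hofbauer and J.~W. Weibull. Evolutionary selection against dominated strategies. \emph{Journal of Economic Theory}, 71, 1996.
\bibitem[Maura-Rivero et~al.(2025)]{maura2025} R.-R. Maura-Rivero, M.~Lanctot, F.~Visin, and K.~Larson. Jackpot! Alignment as a maximal lottery. arXiv:2501.19266, 2025.
\bibitem[McGarvey(1953)]{mcgarvey1953} D.~C. McGarvey. A theorem on the construction of voting paradoxes. \emph{Econometrica}, 21, 1953.
\bibitem[Munos et~al.(2024)]{munos2024} R.~Munos et~al. Nash learning from human feedback. \emph{ICML}, 2024.
\bibitem[Nan et~al.(2026)]{nan2026} T.~Nan, X.~Li, C.~Kroer, and T.~Lin. Efficient exploration for iterative Nash preference optimization. arXiv:2606.01382, 2026.
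\bibitem[Ouyang et~al.(2022)]{ouyang2022} L.~Ouyang et~al. Training language models to follow instructions with human feedback. \emph{NeurIPS}, 2022.
\bibitem[Rafailov et~al.(2023)]{rafailov2023} R.~Rafailov et~al. Direct preference optimization: Your language model is secretly a reward model. \emph{NeurIPS}, 2023.
\bibitem[Rosset et~al.(2024)]{rosset2024} C.~Rosset et~al. Direct Nash optimization: Teaching language models to self-improve with general preferences. arXiv:2404.03715, 2024.
\bibitem[Siththaranjan et~al.(2024)]{siththaranjan2024} A.~Siththaranjan, C.~Laidlaw, and D.~Hadfield-Menell. Distributional preference learning: Understanding and accounting for hidden context in RLHF. \emph{ICLR}, 2024.
\bibitem[Sokota et~al.(2023)]{sokota2023} S.~Sokota et~al. A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games. \emph{ICLR}, 2023.
\bibitem[Tang et~al.(2024)]{tang2024} Y.~Tang et~al. Generalized preference optimization: A unified approach to offline alignment. \emph{ICML}, 2024.
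\bibitem[Tiapkin et~al.(2025)]{tiapkin2025} D.~Tiapkin et~al. Proximal point Nash learning from human feedback. arXiv:2505.19731, 2025.
\bibitem[Viossat(2015)]{viossat2015} Y.~Viossat. Evolutionary dynamics and dominated strategies. \emph{Economic Theory Bulletin}, 3, 2015.
\bibitem[Wu et~al.(2024)]{wu2024} Y.~Wu, Z.~Sun, H.~Yuan, K.~Ji, Y.~Yang, and Q.~Gu. Self-play preference optimization for language model alignment. arXiv:2405.00675, 2024.
\bibitem[Xiong et~al.(2024)]{xiong2024} W.~Xiong et~al. Iterative preference learning from human feedback: Bridging theory and practice for RLHF under KL-constraint. \emph{ICML}, 2024.
\bibitem[Zhang et~al.(2024)]{zhang2024} Y.~Zhang, D.~Yu, B.~Peng, L.~Song, Y.~Tian, M.~Huo, N.~Jiang, H.~Mi, and D.~Yu. Iterative Nash policy optimization: Aligning LLMs with general preferences via no-regret learning. arXiv:2407.00617, 2024.
\bibitem[Zhou et~al.(2025)]{zhou2025} R.~Zhou, M.~Fazel, and S.~S. Du. Extragradient preference optimization (EGPO): Beyond last-iterate convergence for Nash learning from human feedback. arXiv:2503.08942, 2025.
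\end{thebibliography}

\newpage
\appendix
\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof for Lemma~\ref{lem:reward}}\label{app:reward}

\begin{proof}
Consider the objective
\[
\mathcal L_\pi(r)=\sum_{y,y'}\pi(y)\pi(y')\Big[\Pb(y\succ y')\,\ell\big(r(y)-r(y')\big)+\Pb(y'\succ y)\,\ell\big(r(y')-r(y)\big)\Big].
\]
Each bracket is a strictly convex function of $r(y)-r(y')$ with the finite minimizer $\Lambda(y,y')$. So $\mathcal L_\pi$ has a minimizer on the support of $\pi$, unique up to a constant, and its first-order conditions are \eqref{eq:foc} for $y$ in the support. For any other $y$, the left side of \eqref{eq:foc} is strictly increasing in $r(y)$ and changes sign. This proves existence and uniqueness.

Write $F_y(\pi,r)$ for the left side of \eqref{eq:foc}. Since $g_{-a}(-s)=-g_a(s)$, we have $\sum_y\pi(y)F_y=0$. Hence $r_\pi$ is the unique zero of the map $r\mapsto(F_y+\ip{\pi,r})_y$. The derivative of this map sends $u$ to
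\[
\Big(\sum_{y'}\pi(y')\,\kappa(y,y')\,\big(u(y)-u(y')\big)+\ip{\pi,u}\Big)_y,
\]
where $\kappa(y,y')=g'_{\Lambda(y,y')}(r(y)-r(y'))$ is positive and symmetric. Suppose that this vector is zero. Pairing it with $\pi$ gives $\ip{\pi,u}=0$. Evaluating it at a maximizer and at a minimizer of $u$ shows that $u$ equals both its maximum and its minimum on the support of $\pi$. So $u=0$, and the implicit function theorem gives smoothness at every point of the closed simplex.

Finally, $\pi\mapsto r=\eta_t\log\pi-\tau_t\log\piref-(\eta_t-\tau_t)\log\pi_t$ is a bijection from full-support policies onto $\R^\Y$ modulo constants. It turns the objective in \eqref{eq:iter} into $\mathcal L_{\pi_t}(r)$, which gives \eqref{eq:update}.
\end{proof}

\subsection{Proof for Proposition~\ref{prop:trap}}\label{app:trap}

In this subsection, $C$ and the constants in $O(\cdot)$ depend only on $\ell$ and $\Lambda$. Put $L=1+\|\log\piref\|$. We absorb the regularization into a change of scale and time. Counting time from a chosen iterate, define
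\[
\Theta_0=1,\qquad\Theta_{t+1}=\frac{\Theta_t}{1-\tau_t\delta_t},\qquad\Delta_t=\Theta_{t+1}\delta_t,\qquad u_t=\sum_{j<t}\Delta_j .
\]
Then $\Theta_{t+1}-\Theta_t=\tau_t\Delta_t$.

Fix $i\in\Z_n$. Let $X_t=\Theta_t(\log\pi_t-\log\pi_t(i))$ and $D(\pi)=r_\pi-r_\pi(i)-\Lambda_i$, where scalars are subtracted from every coordinate. The update \eqref{eq:update} becomes
\begin{equation}\label{eq:X}
X_{t+1}=X_t+\Delta_t\big[\Lambda_i+D(\pi_t)+\tau_t(\log\piref-\log\piref(i))\big].
\end{equation}
When $L\tau_t\le1$, the bracket has norm at most $C_1:=2\max_\pi\|r_\pi\|+1$.

Let $D_\pm(\theta)$ be the value of $D$ at the policy on $\{i,i\pm1\}$ with $\log(\pi(i\pm1)/\pi(i))=\theta$. Since $D$ is Lipschitz and vanishes at the point mass at $i$, we have $\|D_\pm(\theta)\|\le Ce^\theta$. Define
\[
\kappa_i=\frac1{\lambda_{i-1}}\int_{-\infty}^0D_-(\theta)\,d\theta+\frac1{\lambda_i}\int_{-\infty}^0D_+(\theta)\,d\theta .
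\]
The first term is the second half of \eqref{eq:K} for the pair $\{i-1,i\}$. The second term is the first half of \eqref{eq:K} for $\{i,i+1\}$. Therefore, with inner products taken over $\Z_n$,
\begin{equation}\label{eq:kappa}
\kappa_i(i)=0,\qquad\sum_{i\in\Z_n}\ip{q,\kappa_i}=-G .
\end{equation}
We first analyze the phase in which $i$ is the most likely response.

\begin{lemma}[One Phase]\label{lem:phase}
There are $\rho,B>0$ such that for every $\epsilon\in(0,\frac12)$ there are $S_\epsilon,C_\epsilon\ge1$ and $c_\epsilon\in(0,\epsilon]$, all independent of $\piref$, with the following property. Assume that $\delta_t\le c_\epsilon$ and $L\tau_t\le c_\epsilon$ for all $t$, and that for some $S\ge S_\epsilon$,
\begin{equation}\label{eq:hyp}
\max_{y\in\Z_n}|X_0(y)-Sv_{i-1}(y)|\le\rho S,\qquad-C_1c_\epsilon\le X_0(i-1)\le0,\qquad X_0(z)\le-BS\ \ (z\in E).
\end{equation}
Let $T$ be the first time with $X_T(i+1)\ge0$. Then every $\pi_t$ with $t<T$ has mass at least $1-\epsilon$ on $\{i-1,i\}$ or on $\{i,i+1\}$. If $T<\infty$, then $u_T\le2S$, $X_T(i+1)\le C_1c_\epsilon\Theta_T$, and
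\begin{equation}\label{eq:phase}
\|X_T-X_0-u_T\Lambda_i-\kappa_i\|\le\epsilon+C_\epsilon L(\Theta_T-1).
\end{equation}
\end{lemma}

\begin{proof}
We write $o(\cdot)$ for the limit $S_\epsilon\to\infty$, $c_\epsilon\to0$, uniformly in everything else. Let $R_t=X_t-X_0-u_t\Lambda_i$. By \eqref{eq:X},
\begin{equation}\label{eq:R}
\Big\|R_t-\sum_{j<t}\Delta_jD(\pi_j)\Big\|\le L(\Theta_t-1)\le c_\epsilon u_t .
\end{equation}
We prove by induction that $\|R_t\|\le\rho S$ for all $t\le T$. Suppose that $t<T$ and that the bound holds for all $j\le t$.

\emph{Step 1: the policy stays near an edge.} By Definition~\ref{def:cycle}(i), there is $c_1>0$ such that at every point of the segment $[v_{i-1},v_i]$, all coordinates outside $\{i-1,i,i+1\}$ and at least one of the coordinates $i\pm1$ are at most $-3c_1$.

For $j\le t$, the cycle coordinates of $X_j$ are within $2\rho S$ of $Sv_{i-1}+u_j\Lambda_i$. Coordinate $i+1$ of the latter vector is $\lambda_i(u_j-q_iS)$. Since $X_j(i+1)<0$, we get $u_j\le(q_i+2\rho/\lambda_i)S$. So on $\Z_n$, the vector $X_j/S$ is within $O(\rho)$ of the segment. Fix $\rho$ small and $B$ large. Then $u_j\le S$, and
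\begin{equation}\label{eq:deep}
X_j(y)\le-2c_1S\quad\text{for all }y\in\Y\setminus\{i-1,i,i+1\}\text{ and for at least one }y\in\{i-1,i+1\}.
\end{equation}
Also $\Theta_{t+1}\le2(1+c_\epsilon S)=o(S)$. Hence $\Delta_j\le c_\epsilon\Theta_{t+1}=o(S)$ and $u_{t+1}\le2S$. Put $\zeta=\exp(-c_1S/\Theta_{t+1})$, so that $\zeta=o(1)$ and $S\zeta=o(\Theta_{t+1})$. By \eqref{eq:deep}, each $\pi_j$ has mass $1-O(\zeta)$ on $\{i-1,i\}$ or on $\{i,i+1\}$.

\emph{Step 2: a crude bound.} If $X_j(i+1)>-2c_1S$, then $\pi_j$ is within $O(\zeta)$ of a policy on $\{i,i+1\}$, where $r(i+1)-r(i)=\lambda_i$. So coordinate $i+1$ increases by $(\lambda_i+o(1))\Delta_j$. In the same way, if $X_j(i-1)>-2c_1S$, then coordinate $i-1$ decreases by $(\lambda_{i-1}+o(1))\Delta_j$.

Call $j$ \emph{early} if $X_j(i-1)>-c_1S$ and \emph{late} if $X_j(i+1)>-c_1S$. Since each step has size $o(S)$, the early times form an initial interval of $\{0,\dots,t\}$ and the late times form a final interval. These are disjoint by \eqref{eq:deep}. Since $D$ is Lipschitz,
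\begin{equation}\label{eq:D}
D(\pi_j)=O(\zeta)+\begin{cases}D_-\big(X_j(i-1)/\Theta_j\big)&\text{if $j$ is early},\\ D_+\big(X_j(i+1)/\Theta_j\big)&\text{if $j$ is late},\\0&\text{otherwise.}\end{cases}
\end{equation}
On each of the two intervals the relevant coordinate is nonpositive and monotone, with increments comparable to $\Delta_j\le c_\epsilon\Theta_{t+1}$. Comparison with $\int_{-\infty}^0e^{x/\Theta_{t+1}}dx$ gives
\begin{equation}\label{eq:crude}
\sum_{j\le t}\Delta_j\|D(\pi_j)\|\le C\Theta_{t+1}.
\end{equation}
By \eqref{eq:R}, $\|R_{t+1}\|\le C\Theta_{t+1}+2c_\epsilon S=o(S)$, which closes the induction. The bound on $X_T(i+1)$ is the size of the last step. Only \eqref{eq:phase} remains.

\emph{Step 3: the constant term.} Let $T<\infty$, and suppose first that $L(\Theta_T-1)\le\epsilon'\le1$. Then all $\Theta_j$ lie in $[1,1+\epsilon']$. The early values of $X_j(i-1)$ run from $-o(1)$ down to $-c_1S$ with mesh $o(1)$. The late values of $X_j(i+1)$ run through the same range upward. By \eqref{eq:D} and the increments found in Step 2, $\sum_{j<T}\Delta_jD(\pi_j)$ is, up to $o(1)$, a pair of Riemann sums whose integrands are dominated by $Ce^{x/2}$. They converge to the two terms of $\kappa_i$ as $\epsilon',c_\epsilon\to0$ and $S_\epsilon\to\infty$. In view of \eqref{eq:R}, we can fix these three constants so that $\|R_T-\kappa_i\|\le\epsilon$.

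If instead $L(\Theta_T-1)>\epsilon'$, then \eqref{eq:R} and \eqref{eq:crude} give
\[
\|R_T-\kappa_i\|\le C\Theta_T+L(\Theta_T-1)\le C_\epsilon L(\Theta_T-1)
\]
with $C_\epsilon=O(1/\epsilon')$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trap}]
We may assume that $\epsilon$ is smaller than any given constant depending on $\ell$ and $\Lambda$.

\emph{Step 1: averaging over a lap.} Let $H=-\ip{q,v_0}>0$ and $d=G/(nH)>0$. We claim that there is an $n$-periodic sequence $p_k\in V_k$ with
\begin{equation}\label{eq:corrector}
M_kp_{k-1}+M_k\kappa_k=p_k+d\,v_k .
\end{equation}
Here the formula for $M_k$ is applied to the cycle coordinates of $\kappa_k$, and the result lies in $V_k$ because $\kappa_k(k)=0$. Iterating \eqref{eq:corrector} gives $p_n=Mp_0+f$ for a fixed $f\in V_0$. By \eqref{eq:corners} and \eqref{eq:kappa}, $\ip{q,f}=-G+ndH=0$. The space $V_0$ is the direct sum of the $M$-invariant subspaces $\R v_0$ and $V_0\cap q^\perp$. The eigenvalue $1$ is simple, so $\mathrm{Id}-M$ is invertible on the second subspace. We can therefore solve $p_n=p_0$.

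Definition~\ref{def:cycle}(ii) also implies that all products $M_k\cdots M_{j+1}:V_j\to V_k$ are bounded by one constant.

\emph{Step 2: choice of constants.} Let $R=\max(1/\epsilon,2S_\epsilon)$. Let $\mathcal U$ be the set of policies for which $x=\log\pi-\log\pi(1)$ satisfies
\[
|x(y)-Rv_0(y)|<1\ \ (y\in\Z_n),\qquad-c_\epsilon<x(n)<0,\qquad x(z)<-B'R\ \ (z\in E),
\]
where $B'\ge B$ is a constant fixed in Step 5. This set is nonempty and open, and it has property (a). Given $\piref$, choose $c\le c_\epsilon/L$ so small that $\nu=\sqrt{2c/d}$ satisfies
\[
\nu d\le1,\qquad\nu\le1/R,\qquad C_\epsilon L\nu\le\epsilon .
\]

Let $\pi_{t_0}\in\mathcal U$, and start $\Theta$ and $u$ at time $t_0$. Let $t_k$ be the first time after $t_{k-1}$ with $\pi_t(k+1)\ge\pi_t(k)$. Write
\[
\Theta^k=\Theta_{t_k},\qquad U_k=u_{t_k}-u_{t_{k-1}},\qquad X^k=\Theta^k\big(\log\pi_{t_k}-\log\pi_{t_k}(k+1)\big),\qquad S_k=R+d\sum_{j=0}^{k-1}\Theta^j .
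\]
We show by induction that $X^k/\Theta^k$ satisfies \eqref{eq:hyp} with $i=k+1$ and $S=S_k/\Theta^k\ge S_\epsilon$. Lemma~\ref{lem:phase} then gives (b), including when some phase never ends. The case $k=0$ holds by the definition of $\mathcal U$.

Suppose that the claim holds up to $k-1$ and that $t_k<\infty$. For $1\le j\le k$, apply Lemma~\ref{lem:phase} at time $t_{j-1}$ and multiply by $\Theta^{j-1}$. This gives $U_j\le2S_{j-1}$, $-C_1c_\epsilon\Theta^j\le X^j(j)\le0$, and
\begin{equation}\label{eq:rec}
X^j=X^{j-1}+U_j\Lambda_j+\Theta^{j-1}\kappa_j+O(e_j),\qquad e_j=\epsilon\Theta^{j-1}+C_\epsilon L(\Theta^j-\Theta^{j-1}).
\end{equation}
The change of normalization from coordinate $j$ to coordinate $j+1$ costs at most $C_1c_\epsilon\Theta^j=O(e_j)$ and is included in the error. The middle condition of \eqref{eq:hyp} is already established, and we check the others.

\emph{Step 3: the drift keeps up with the regularization.} We claim that $\Theta^j-1\le\nu S_j$ for $j\le k$. This is clear for $j=0$. Since $\Theta^j-\Theta^{j-1}\le cU_j\le2cS_{j-1}$, induction gives
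\[
\Theta^j-1-\nu S_j\le(1-\nu d)(\Theta^{j-1}-1)+(2c-\nu)S_{j-1}\le(2c-\nu^2d)S_{j-1}=0 .
\]
Consequently,
\begin{equation}\label{eq:small}
\Theta^j\le\frac{2S_j}R\le2\epsilon S_j,\qquad S_j\le(1+2d\epsilon)S_{j-1},\qquad\sum_{l\le j}e_l=O(\epsilon S_j).
\end{equation}
In particular $S_k/\Theta^k\ge R/2\ge S_\epsilon$.

\emph{Step 4: the cycle coordinates.} Let $W_j\in V_j$ consist of the cycle coordinates of $X^j$, with coordinate $j$ replaced by zero. Apply $M_j$ to \eqref{eq:rec}. Since $M_j\Lambda_j=0$ and $M_j$ fixes vectors whose coordinate $j+1$ vanishes,
\[
W_j=M_jW_{j-1}+\Theta^{j-1}M_j\kappa_j+O(e_j).
\]
By \eqref{eq:corners} and \eqref{eq:corrector}, the vectors $F_j=W_j-S_jv_j-\Theta^jp_j\in V_j$ satisfy $F_j=M_jF_{j-1}+O(e_j)$, with the error in $V_j$. We have $F_0=O(1)$, and the products of the $M_j$ are bounded. So \eqref{eq:small} gives
\begin{equation}\label{eq:cone}
\max_{y\in\Z_n}|X^j(y)-S_jv_j(y)|=O(\epsilon S_j)\qquad(j\le k).
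\end{equation}
The implied constant does not depend on $j$ or $k$. For small $\epsilon$ this is the first condition of \eqref{eq:hyp}.

\emph{Step 5: the remaining coordinates.} Coordinate $j+1$ of \eqref{eq:rec}, together with \eqref{eq:small} and \eqref{eq:cone}, gives $U_j=(q_j+O(\epsilon))S_{j-1}$. Fix $z\in E$ and let $Y_j=X^j(z)+BS_j$. Then
\[
Y_j-Y_{j-1}=\big(q_j\Lambda(z,j)+O(\epsilon)\big)S_{j-1}.
\]
Over $n$ consecutive phases, $S_j$ changes by a factor $1+O(\epsilon)$. Since $\sum_iq_i\Lambda(z,i)<0$, for small $\epsilon$ we get $Y_j\le Y_{j-n}$ whenever $j\ge n$. For $j<n$ we have $Y_j\le Y_0+CR$. Taking $B'=B+C$ gives $Y_k\le0$, which is the last condition of \eqref{eq:hyp}.
\end{proof}

\subsection{Proof for Proposition~\ref{prop:drift}}\label{app:drift}

\begin{proof}
\emph{Step 1: a formula for $K$.} If $a=b+\lambda$, then $s(\theta)$ is constant and $K=0$. Otherwise \eqref{eq:edge} gives $\theta=\log|g_a(s)/g_b(s-\lambda)|$, which moves monotonically from $-\infty$ to $\infty$ as $s$ moves from $a$ to $b+\lambda$. Integration by parts in \eqref{eq:K} gives $\lambda K=-\int\theta\,ds$. Thus
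\begin{equation}\label{eq:Kformula}
K(\lambda;a,b)=\frac1\lambda\int_a^{b+\lambda}\log\left|\frac{g_b(s-\lambda)}{g_a(s)}\right|ds,\qquad K(\lambda;-b,-a)=-K(\lambda;a,b).
\end{equation}
The second identity follows from the substitution $s\mapsto\lambda-s$. It implies that the \emph{reversal} $\Lambda'(y,y')=-\Lambda(-y,-y')$, whose kernel vector is $q'_y=q_{-y}$, has $G(\Lambda')=-G(\Lambda)$. All the cycles constructed below have neutral reversals. It therefore suffices to find one for which $G(\xi\Lambda)$ has a nonzero leading term as $\xi\to0$. Note that neutrality is invariant under positive scaling.

\emph{Step 2: a supply of neutral cycles.} Call $\Lambda$ a \emph{pure cycle} if all $\lambda_i>0$ and all entries between non-adjacent responses vanish. The equation $\Lambda q=0$ then reads $q_{i-1}\lambda_{i-1}=q_{i+1}\lambda_i$. As $n$ is odd, it has a positive solution, which is unique up to scaling. For $y\notin\{i,i+1\}$ we have $v_i(y)=-q_{y+1}\lambda_y<0$.

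In the coordinates $q_yx(y)$, listed cyclically from $y=i+2$ on $V_i$, each $M_i$ is the cyclic shift of length $n-2$. Since $\gcd(n,n-2)=1$, the eigenvalues of $M$ are the $(n-2)$-th roots of unity. So every pure cycle is neutral.

For $n=5$, every skew-symmetric matrix close enough to a pure cycle is neutral as well. Its rank is still four, so $q$ stays positive and condition (i) persists. In the coordinates $x(y)$, listed in the same order, $\det M_i=\lambda_{i-1}/\lambda_i$, so $\det M=1$. One eigenvalue equals $1$ by \eqref{eq:corners}. The other two remain non-real by continuity. They are conjugate and have product $1$, so their modulus is one.

\emph{Step 3: the drift of a pure cycle.} By \eqref{eq:Kformula}, $K(\lambda;0,0)=0$. Hence only $y=i+2$ and $y=i-1$ contribute to the $i$-th term of \eqref{eq:G}. Using \eqref{eq:Kformula} for $y=i-1$ and shifting the index, we obtain
\[
G=\sum_i\big[q_iK(\lambda_{i+1};0,\lambda_i)-q_{i+2}K(\lambda_i;0,\lambda_{i+1})\big].
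\]
In the difference $\mu K(\mu;0,\lambda)-\lambda K(\lambda;0,\mu)$ the integrals of $\log|g_0|$ cancel. What remains is $\int_{-\lambda}^\mu\log|g_{-\lambda}/g_\mu|$, in which the factor $w$ cancels too. Since $q_i/\lambda_{i+1}=q_{i+2}/\lambda_i=(q_i+q_{i+2})/(\lambda_i+\lambda_{i+1})$,
\begin{equation}\label{eq:pure}
G=\sum_i(q_i+q_{i+2})\,N(\lambda_i,\lambda_{i+1}),\qquad N(\lambda,\mu)=\frac1{\lambda+\mu}\int_{-\lambda}^{\mu}\log\frac{m(s)+m(\lambda)}{m(\mu)-m(s)}\,ds .
\end{equation}
The function $N$ is antisymmetric.

Now let $\lambda_n=\alpha$, $\lambda_1=\alpha\beta$, $\lambda_2=\beta$, and let all other $\lambda_i$ equal $1$. Then $q=(1/\alpha,1/\beta,1,\dots,1)/Q$ with $Q=n-2+1/\alpha+1/\beta$, and
\begin{equation}\label{eq:family}
Q\,G(\xi\Lambda)=\Big(1+\frac1\alpha\Big)\big[N(\xi,\xi\alpha)+N(\xi\alpha\beta,\xi\beta)\big]+\Big(1+\frac1\beta\Big)\big[N(\xi\alpha,\xi\alpha\beta)+N(\xi\beta,\xi)\big].
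\end{equation}
The right side does not depend on $n$. For the logistic loss, the identity $\tanh x-\tanh y=\sinh(x-y)/(\cosh x\cosh y)$ gives $N(\lambda,\mu)=\log\cosh(\mu/2)-\log\cosh(\lambda/2)$. Taking $\alpha=3$, $\beta=2$ and $\xi=1$ yields \eqref{eq:example}.

\emph{Step 4: nonlinear links.} Since $m$ is odd and analytic, $m(s)=m'(0)(s+\chi s^k+O(s^{k+2}))$ for some odd $k\ge3$ and $\chi\ne0$. The integral of $\log((s+\lambda)/(\mu-s))$ over $[-\lambda,\mu]$ is zero. Expanding the two difference quotients of $m$ in \eqref{eq:pure} therefore gives $N(\xi\lambda,\xi\mu)=\chi\xi^{k-1}N_k(\lambda,\mu)+o(\xi^{k-1})$, where
\[
N_k(\lambda,\mu)=\frac1{\lambda+\mu}\int_{-\lambda}^\mu\left[\frac{s^k+\lambda^k}{s+\lambda}-\frac{\mu^k-s^k}{\mu-s}\right]ds .
\]
This is an antisymmetric homogeneous polynomial of degree $k-1$, and $N_k(1,0)=\sum_{j=1}^{k-1}1/j>0$. The coefficient of $\chi\xi^{k-1}$ in \eqref{eq:family} is
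\[
(1+1/\alpha)(1-\beta^{k-1})\,N_k(1,\alpha)+(1+1/\beta)(\alpha^{k-1}-1)\,N_k(1,\beta).
\]
For $\alpha=2$ it tends to $+\infty$ as $\beta\to0$, so we can fix $\beta$ for which it is nonzero. This proves the proposition for nonlinear links and all odd $n\ge5$.

\emph{Step 5: linear links.} Now $s_*<\infty$ and $m(s)=s/s_*$. By analyticity, $\ell'(s)=w(s)(s/s_*-1)$ on all of $\R$. Let $\varphi=\log w$, which is even and analytic on $I$.

Suppose that $\varphi$ is a polynomial of degree at most two. Then $w(s)=w(0)e^{bs^2}$ on $\R$ for some $b$. The case $b>0$ violates the growth condition. The case $b<0$ violates convexity, because $\ell'$ would be positive beyond $s_*$ and tend to zero. The case $b=0$ makes $\ell$ quadratic. So the Taylor series of $\varphi$ has a first nonzero term $\chi s^k$ of degree $k\ge4$, and $k$ is even.

For small entries, substitute $g_a(s)=w(s)(s-a)/s_*$ in \eqref{eq:Kformula}. The linear factors cancel by symmetry, leaving $K(\lambda;a,b)=\int_0^1[\varphi(a-u\lambda)-\varphi(b+u\lambda)]\,du$. Hence
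\begin{equation}\label{eq:linear}
G=\sum_i\sum_yq_y\int_0^1\big[\varphi\big(\Lambda(y,i)+u\lambda_{i-1}\big)-\varphi\big(\Lambda(y,i)-u\lambda_i\big)\big]\,du .
\end{equation}
This expression is linear in $\varphi$ and vanishes for constants. It also vanishes for $\varphi(s)=s^2$, because $\ip{q,\Lambda_i}=0$ and $\sum_i(\lambda_{i-1}^2-\lambda_i^2)=0$. So $G(\xi\Lambda)=\chi\xi^kG_k(\Lambda,q)+o(\xi^k)$, where $G_k$ is the right side of \eqref{eq:linear} for $\varphi(s)=s^k$.

Take $n=5$. The vector $\mathrm{pf}(\Lambda)$ of signed $4\times4$ sub-Pfaffians is polynomial in $\Lambda$ and spans the kernel whenever $\Lambda$ has rank four. We claim that the polynomial $G_k(\Lambda,\mathrm{pf}(\Lambda))$ is not identically zero. To see this we may evaluate it at arbitrary skew-symmetric matrices.

Let $p=(1,1,\frac12,1,1)$. Set $\Lambda(y+2,y)=1/(p_yp_{y+2})$ for all $y$, $\lambda_1=\lambda$, and $\lambda_2=\dots=\lambda_5=0$. At $\lambda=0$ this matrix is a relabeled pure cycle with kernel spanned by $p$. Only $i=1$ and $i=2$ contribute to \eqref{eq:linear}. Up to a nonzero constant factor, the polynomial equals
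\[
\frac{k\lambda}2\sum_yp_y\big[\Lambda(y,1)^{k-1}+\Lambda(y,2)^{k-1}\big]+O(\lambda^2)=\frac{k\lambda}2\,(2^{k-2}-1)+O(\lambda^2),
\]
where we used $\Lambda(3,1)=2$, $\Lambda(4,2)=1$ and $\Lambda(4,1)=\Lambda(5,2)=-1$. This proves the claim.

A nonzero polynomial cannot vanish on an open set. So $G_k(\Lambda,q)\ne0$ for matrices arbitrarily close to the pure cycle with all $\lambda_i=1$. By Step 2, such a matrix and its reversal are both neutral cycles.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:rigid}}\label{app:rigid}

\begin{proof}
(a) A quadratic admissible loss is a positive multiple of $(s-s_*)^2$ plus a constant, and \eqref{eq:foc} gives $r_\pi=s_*A\pi$. So \eqref{eq:update} is INPO with the schedule $(\tau_t,\eta_t)/(2s_*)$. We now take $s_*=\frac12$ and follow the standard mirror descent argument.

By Brouwer's theorem there is a policy $\pi^*\propto\piref\exp(A\pi^*/(2\tau))$, the regularized Nash policy. Since $\ip{\pi^*,A\pi^*}=0$,
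\[
\tfrac12A\pi^*=\tau\log(\pi^*/\piref)-\tau\KL(\pi^*\|\piref).
\]
It follows that $\Gap(\pi^*)\le2\tau\|\log\piref\|$ and $\ip{\piref,A\pi^*}\le0$.

Let $f_t=\frac12A\pi_t-\tau\log(\pi_t/\piref)$, so that $\pi_{t+1}\propto\pi_te^{\delta f_t}$ with $\delta=1/\eta$. The entries of $\frac12A\pi_t$ lie in an interval of length one. By induction in \eqref{eq:update}, so do the entries of $\tau\log(\pi_t/\piref)$. Skew-symmetry gives
\[
\ip{\pi^*-\pi_t,f_t}=\tau\ip{\pi^*-\pi_t,\log(\pi^*/\pi_t)}\ge\tau\KL(\pi^*\|\pi_t).
\]
By Hoeffding's lemma,
\[
\KL(\pi^*\|\pi_{t+1})=\KL(\pi^*\|\pi_t)-\delta\ip{\pi^*,f_t}+\log\ip{\pi_t,e^{\delta f_t}}\le(1-\tau\delta)\KL(\pi^*\|\pi_t)+\frac{\delta^2}2 .
\]
Hence $\limsup_t\KL(\pi^*\|\pi_t)\le\delta/(2\tau)$, and Pinsker's inequality gives $\limsup_t\|\pi_t-\pi^*\|_1\le(\tau\eta)^{-1/2}$. Both bounds follow. Taking $\tau$ small and then $\eta$ large shows that the loss is Nash-consistent.

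(b) Take the five-response score matrix $\xi\Lambda$ of Proposition~\ref{prop:drift}. No policy $\pi$ supported on a pair $\{i,i+1\}$ is a Nash policy: response $i+1$ beats it if $\pi(i)>0$, and response $i+2$ beats it otherwise. By compactness, there is $\epsilon>0$ such that $\Gap\ge3\epsilon$ on all such policies. Apply Proposition~\ref{prop:trap} with this $\epsilon$ and $E=\emptyset$, and choose $\piref\in\mathcal U$. Under a $c$-small schedule, every iterate is within $2\epsilon$ in $\ell_1$ of a policy supported on such a pair, so $\Gap(\pi_t)\ge\epsilon$. Replacing $c$ by $\min(c,\epsilon)$ gives the bound.

For the last claim we use the construction of \citet{mcgarvey1953}. Given $y$ and $y'$, list the other responses in a fixed order. Consider the ranking that puts $y,y'$ before this list and the ranking that puts $y,y'$ after the reversed list. Their even mixture has margin $1$ on $(y,y')$ and margin $0$ on every other pair. A uniformly random ranking has margin $0$ everywhere. So every $A$ with $\sum_{y<y'}|A(y,y')|\le1$ comes from a distribution over rankings, and this condition holds for small $\xi$.
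\end{proof}

\subsection{Proof for Theorem~\ref{thm:ref}}\label{app:ref}

\begin{proof}
If $m$ is nonlinear, its Taylor expansion shows that $m(2s)\ne2m(s)$ for small $s>0$. So $m$ has a positive sum on one of the triples $\pm(s,s,-2s)$. Lowering that triple slightly gives $\gamma(\ell)>0$.

\emph{Step 1: the oracle.} Take a tuple in $I$ with negative sum on which the average of $m$ exceeds $\gamma$. Repeat it many times, and append a zero if needed, to obtain $s_1,\dots,s_n$ with $n$ odd. Let $q$ be the vector that Proposition~\ref{prop:drift} provides for this $n$. Before normalization it differs from the all-ones vector in two entries that are independent of $n$, while $\sum_is_i\to-\infty$. So for large $n$,
\[
\bar m:=\frac1n\sum_im(s_i)>\gamma,\qquad\sum_iq_is_{i-j}<0\quad\text{for all }j\in\Z_n .
\]
Let $\Y=\Z_n\cup Z\cup\{o\}$ with $Z=\{z_1,\dots,z_n\}$, and fix a positive $\mu\in I$. On $\Z_n$ use the cycle of Proposition~\ref{prop:drift} at a small scale $\xi$. Define the other scores by
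\[
\Lambda(z_j,i)=s_{i-j},\qquad\Lambda(z_j,z_k)=0,\qquad\Lambda(o,z_j)=\mu,\qquad\Lambda(i,o)=\mu .
\]
The uniform policy $\pi_Z$ on $Z$ has margin $\bar m$ against every response in $\Z_n$. The response $o$ will carry the iterates from $\pi_Z$ to the cycle.

Proposition~\ref{prop:trap} applies with $E=Z\cup\{o\}$. Let $\mathcal U$ be its open set for a value $\epsilon<(\bar m-\gamma)/5$.

We need two facts about the fitted reward. First, the scores on $Z\cup\{o\}$ are differences of a function. So $r_\pi(o)-r_\pi(z)=\mu$ for $z\in Z$ when $\pi(\Z_n)=0$, and by Lemma~\ref{lem:reward},
\begin{equation}\label{eq:fact1}
|r_\pi(o)-r_\pi(z)-\mu|\le C\,\pi(\Z_n)\qquad\text{for all }\pi\text{ and all }z\in Z .
\end{equation}
Second, at $\xi=0$ the same reasoning gives $r_\pi(i)-r_\pi(o)=\mu$ when $\pi(Z)=0$. By uniform continuity we can fix $\xi$ and $\omega>0$ so small that
\begin{equation}\label{eq:fact2}
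r_\pi(i)-r_\pi(o)\ge\mu/2\qquad\text{for all }i\in\Z_n\text{ whenever }\pi(Z)\le\omega .
\end{equation}

\emph{Step 2: the reference policy.} Consider the flow $\dot\pi(y)=\pi(y)\,r_\pi(y)$, whose vector field is Lipschitz on the simplex. We find $\piref$ by running it backward from $\mathcal U$. In this step, $t\ge0$ denotes backward time.

Take any policy in $\mathcal U$, condition it on $\Z_n\cup\{o\}$, and let $\hat\pi^t$ be the backward orbit of the result. By \eqref{eq:fact2}, $\hat\pi^t(\Z_n)\le Ce^{-\mu t/2}$. By \eqref{eq:fact1}, the integrals
\[
b_z=\int_0^\infty\big(r_{\hat\pi^t}(o)-r_{\hat\pi^t}(z)-\mu\big)\,dt\qquad(z\in Z)
\]
converge. For a large number $J$, let $\pi^0$ have the same ratios as $\hat\pi^0$ on $\Z_n\cup\{o\}$, and let $\log(\pi^0(z)/\pi^0(o))=-J-b_z$. Then $\pi^0\in\mathcal U$ by Proposition~\ref{prop:trap}(a). Along its backward orbit $\pi^t$,
\begin{equation}\label{eq:back}
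\log\frac{\pi^t(z)}{\pi^t(o)}=-J+\mu t+\left[\int_0^t\big(r_{\pi^s}(o)-r_{\pi^s}(z)-\mu\big)\,ds-b_z\right].
\end{equation}

Let $T_*=(J+\log(1/\epsilon))/\mu$. In what follows, $C$ does not depend on $J$. Until $\pi^t(Z)$ first reaches $\omega$, \eqref{eq:fact2} gives $\pi^t(\Z_n)\le Ce^{-\mu t/2}$, and \eqref{eq:fact1} then bounds the bracket in \eqref{eq:back}. So $\pi^t(Z)$ cannot reach $\omega$ before time $T_*-C$. During the remaining bounded time, $\pi^t(\Z_n)$ changes by a bounded factor. Hence $\pi^t(\Z_n)\le Ce^{-\mu t/2}$ on all of $[0,T_*]$.

As $J\to\infty$, we have $\pi^t\to\hat\pi^t$ for each fixed $t$. By dominated convergence, the bracket in \eqref{eq:back} at $t=T_*$ tends to zero. So $\pi^{T_*}(\Z_n)\to0$, and $\pi^{T_*}(z)/\pi^{T_*}(o)\to1/\epsilon$ for every $z\in Z$. Fix $J$ so large that $\piref:=\pi^{T_*}$ satisfies $\|\piref-\pi_Z\|_1\le3\epsilon$. This policy has full support, and its forward orbit is in $\mathcal U$ at time $T_*$.

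\emph{Step 3: the iterates.} In the coordinates $x=\log\pi$ modulo constants, \eqref{eq:update} reads
\[
x_{t+1}=x_t+\delta_t\big[r_{\pi_t}-\tau_t(x_t-\log\piref)\big].
\]
For a $c$-small schedule and a bounded time interval, this is an Euler scheme for the flow with mesh at most $c$ and a perturbation of size $O(c)$. Let $t_0$ be the first index with $\sum_{j<t_0}\delta_j\ge T_*$. By Gr\"onwall's inequality, $\pi_{t_0}$ is within $O(c)$ of $\pi^0$, uniformly over schedules. So $\pi_{t_0}\in\mathcal U$ when $c$ is small.

After decreasing $c$ if necessary, Proposition~\ref{prop:trap}(b) gives $\pi_t(\Z_n)\ge1-\epsilon$ for all $t\ge t_0$. Therefore
\[
2\,\Pb(\piref\succ\pi_t)-1=\ip{\piref,A\pi_t}\ge\ip{\pi_Z,A\pi_t}-3\epsilon\ge\bar m-5\epsilon>\gamma .\qedhere
\]
\end{proof}

\end{document}
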